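\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\csp}{\textsc{CSP}}
\newcommand{\dir}{\operatorname{dir}}
\newcommand{\WG}{\mathbb{G}}

\begin{document}

\title{On Using Backdoors Without Finding Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A strong backdoor of size $k$ splits a \csp\ instance with $d$ values into at most $d^k$ easy instances. Carbonnel, Cooper and Hebrard showed that at unbounded arity, finding one is W[2]-hard for every tractable class defined by idempotent polymorphisms, even when $d=2$. We show that the backdoor need not be found. Suppose that the constraints are given as tables, and that some $k$ variables form a strong backdoor to the class of languages preserved by one idempotent Taylor operation. We give a randomized algorithm that solves the instance in time $g(k+d)\,n^{O(1)}$, whatever the arity, and without being told the backdoor or the operation. Unless P = NP, this covers every tractable class that consists of the languages preserved by a set of idempotent operations on the domain.
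\end{abstract}

\section{Introduction}

The theorem of Bulatov and Zhuk~\cite{bulatov,zhuk} tells us which constraint languages can be solved in polynomial time: if P $\neq$ NP, they are those with a Taylor polymorphism. Backdoors~\cite{wgs} are meant to extend this tractability to instances that are only close to such a language. If every assignment of some $k$ variables leads into a tractable class, then $d^k$ calls to a polynomial-time algorithm solve the instance.

This supposes that the $k$ variables are known. Carbonnel, Cooper and Hebrard~\cite[Proposition 2]{cch} proved that finding them is W[2]-hard, already on the Boolean domain, for every tractable class built from idempotent polymorphisms. Their positive results, like those of Gaspers et al.~\cite{gmosz}, make the arity of the constraints a parameter. However, detection is only a means of solving the instance, and hardness of detection does not settle the underlying question. \emph{Is an instance of unbounded arity easy to solve merely because it has a small backdoor?}

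We answer yes, provided that the constraints are explicit tables and that one idempotent Taylor operation preserves all the residual instances. Our contributions are the following.

\begin{itemize}
\item Under these assumptions, \csp\ has a randomized FPT algorithm for the parameter $k+d$ (Theorem~\ref{thm:main}). Among the idempotent classes that are \emph{simple} in the sense of~\cite{cch}, small backdoors can therefore be exploited exactly when the class is tractable, unless NP = RP (Corollary~\ref{cor:dich}).

\item We prove that a table preserved by an idempotent Taylor operation contains a large rectangle whose entries almost all lie in one abelian group. This provides a group of approximate guesses for the values of many variables at once.

\item We give a propagation algorithm that searches such a group for a guess that extends to a solution, without enumerating the group. When it fails, it returns a few tuples that reveal something about the position of the backdoor.
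\end{itemize}

Section~\ref{sec:prelim} collects definitions and the known results that we use. Sections~\ref{sec:rect} and~\ref{sec:search} develop the two tools, and Section~\ref{sec:main} combines them.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Constraint satisfaction problems} An instance $I$ has a set of variables, a domain $D$ of size $d\geq2$, and a set of constraints. A constraint $C$ has a nonempty set of variables $S_C$ as its scope, and a relation $R_C\subseteq D^{S_C}$ given as a list of tuples. A solution is an assignment whose restriction to each $S_C$ lies in $R_C$. We write $n$ for the size of $I$.

An operation on $D$ \emph{preserves} a relation, or is a \emph{polymorphism} of it, if the relation is closed under applying the operation coordinatewise. An operation $f$ is \emph{idempotent} if $f(x,\ldots,x)=x$. It is \emph{Taylor} if for each position $i$ it satisfies an identity $f(\ldots)=f(\ldots)$ in two variables, with different variables at position $i$ on the two sides. It is \emph{cyclic} if it is invariant under cyclic shifts of its arguments. A \emph{term} of an algebra is a composition of its operations and projections. A \emph{polynomial} may also use constants.

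\medskip\noindent
\textbf{Strong backdoors} For a set $\mathcal F$ of idempotent operations on $D$, let $T_{\mathcal F}$ be the class of languages over $D$ whose relations are preserved by all members of $\mathcal F$. Following~\cite{cch}, we call such a class \emph{simple}, and write $T_f$ if $\mathcal F=\{f\}$. A set $B$ of variables is a \emph{strong backdoor} to a class if every assignment of $B$ leaves an instance whose language is in the class. Here an assignment discards the tuples that disagree with it and removes the assigned coordinates.

\medskip\noindent
\textbf{Taylor operations} Let $q=d!$ and fix a prime $p\equiv1\pmod q$. Then $p>d$ and $p\geq3$. Every idempotent Taylor operation on $D$ generates a cyclic term of arity $p$~\cite{bk} and a Taylor term of arity $4$~\cite{kmm}. Among these cyclic terms, choose $f$ so that its own set of terms is minimal. Since $f$ is Taylor, it generates a Taylor term $\sigma$ of arity $4$, and by minimality $\sigma$ generates $f$. Thus $f$ and $\sigma$ preserve the same relations, which we call \emph{closed}. A backdoor for the original operation is also a backdoor to $T_f$.

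From now on $f$ and $\sigma$ are fixed, $B$ is an unknown strong backdoor of $I$ to $T_f$ with $|B|\leq k$, and $m=d^k$. The tuples of $R_C$ that take given values on $B\cap S_C$ form a \emph{piece} of $R_C$. Each relation has at most $m$ pieces, and by idempotency every piece is closed.

A nonempty closed set $A\subseteq D$ is \emph{affine} if it has an abelian group structure in which $f(x_1,\ldots,x_p)=x_1+\cdots+x_p$. We fix one such structure on each affine set. In an abelian group of exponent dividing $q$ we have $x+z+(p-2)y=x-y+z$, so the nonempty sets closed under sums of $p$ elements are exactly the cosets of subgroups. We write $\dir Z$ for the subgroup of which $Z$ is a coset. The \emph{span} of a nonempty set is the least coset containing it. Cosets are stored by a point and generators, and can be intersected, counted and sampled by linear algebra.

\medskip\noindent
\textbf{Words} Let $P$ be the product of the primes up to $d$. For $w,w'\in D^*$, write $w\equiv w'$ if every word of length at most $\lfloor d/2\rfloor$ occurs equally often modulo $P$ as a scattered subword of $w$ and of $w'$. These counts are the coefficients of $\mu(w)=\prod_i(1+X_{w[i]})$ in the ring of noncommutative polynomials over $\mathbb Z_P$, truncated above degree $\lfloor d/2\rfloor$. Each $\mu(w)$ is a unit of this finite ring, so $\WG=D^*/{\equiv}$ is a finite group under concatenation. Every substitution $\varphi$ of words for letters respects $\equiv$, since it corresponds to the ring endomorphism $X_c\mapsto\mu(\varphi(c))-1$.

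We extend $f$ to words by letting $f(w_1,\ldots,w_p)$ list the letters $f(w_1[i_1],\ldots,w_p[i_p])$ in the lexicographic order of $(i_1,\ldots,i_p)$. As a function of one argument this is a concatenation of substitutions, so $f$ is well defined on $\WG$. The definition gives two more properties.
\begin{itemize}
\item[(W1)] If some argument is the empty word, so is the result.
\item[(W2)] If the first $i-1$ arguments are single letters, then $f$ is a homomorphism in its $i$th argument.
\end{itemize}
The same definition applies to words of tuples. If $w$ is such a word and $y$ is a variable, then $w|_y$ denotes the word of its entries at $y$. This projection commutes with $f$.

Given lists $L_y\subseteq D$ for the variables, let $L_C=R_C\cap\prod_{y\in S_C}L_y$. The lists are \emph{arc consistent} if each $L_C$ projects onto $L_y$ for all $y\in S_C$. We use the following recent theorem of Zhuk~\cite{zhukuniv}, in the form given by Bodirsky~\cite[Theorem 1.5 and Sections 2--3]{bodirsky}, to whom the time bound is due.

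\begin{theorem}[\cite{zhukuniv,bodirsky}]
\label{thm:zhuk}
Consider an instance over $D$ whose relations are closed, with nonempty lists $L(x)\subseteq D$. Suppose that for every variable $x$ and every $b\in L(x)$ there are
\begin{itemize}
\item nonempty arc consistent lists $L_y\subseteq L(y)$ with $L_x=\{b\}$, and
\item words $w_y\in L_y^*$ and $w_C\in L_C^*$, all of length $1$ modulo $P$, such that $w_C|_y\equiv w_y$ whenever $y\in S_C$.
\end{itemize}
Then the instance has a solution, and one can be found in time $d^{O(d)}n^{O(1)}$.
\end{theorem}

\noindent
\textbf{Parameterized complexity} A \emph{constant} is a positive number computable from $k$ and $d$. We assume that $n$ exceeds a suitable constant, since otherwise brute force is fast enough. Each constant that we meet is then at most $\log n$, and each constant power of $\log n$ is below each constant power of $n$ that we meet. \emph{Polynomial time} always means $n^{O(1)}$ with an exponent independent of $k$ and $d$.

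An event holds \emph{with high probability} (whp) if it fails with probability $n^{-\Omega(\log n)}$. For instance, an event of constant probability occurs whp in $\log^3n$ independent trials. The algorithm relies on polynomially many such events, so we may assume that they all hold. All guarantees of randomized procedures below are meant whp.

\section{Almost affine rectangles}
\label{sec:rect}

We view a relation as a matrix whose rows are tuples and whose columns are variables. Our goal is a large submatrix with nearly all its entries in one affine set.

\begin{example}
The table of the values of all linear forms at all points of $\mathbb Z_2^r$ is preserved by $x+y+z$. It has no large submatrix that is nearly constant, so groups cannot be avoided. The incidence vectors of the lines of a projective plane, together with those of the points and of the empty set, are preserved by $\min$. Here the affine sets are singletons, and the rows of the lines contain no large constant submatrix. So errors cannot be avoided either.
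\end{example}

The first lemma says that outside the affine case, one value of a term can carry information about any one of many arguments. It uses two facts about a finite idempotent algebra $\mathbf A$ with a Taylor term.

\begin{itemize}
\item[(F1)] If $\mathbf A$ is not solvable, then some unary polynomial retracts $A$ onto a set $U$ with $|U|\geq2$ that has an element $1$ and is closed under a binary polynomial $\wedge$, such that $x\wedge1=1\wedge x=x$ and $x\wedge(x\wedge y)=x\wedge y$ on $U$~\cite[Theorems 2.8 and 7.2, Lemmas 4.15 and 4.17]{hm}.
\item[(F2)] If $\mathbf A$ is solvable, then it has a Mal'tsev term $M$, that is, $M(x,y,y)=M(y,y,x)=x$~\cite[Theorems 7.12 and 9.6]{hm}. If it is moreover abelian, then it is polynomially equivalent to a module~\cite{fm}.
\end{itemize}

\begin{lemma}
\label{lem:term}
Suppose that the closed set $A$ generated by a nonempty $\Sigma\subseteq D$ is not affine. For every $s$ there are a term $\tau(x_1,\ldots,x_s,y_1,\ldots,y_l)$ of $(D;f)$, tuples $\pi_1,\ldots,\pi_s\in\Sigma^l$, and values $o\in D$ and $c\in\Sigma$ with the following property. For each $i$, the equation $\tau(x,\pi_i)=o$ has a solution $x\in\Sigma^s$, and every such solution has $x_i\neq c$.
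\end{lemma}

\begin{proof}
By idempotency, the complete $f$-tree of depth $d$ takes every value of $A$ as its leaves range over $\Sigma$. So it suffices to find a polynomial $\tau$ of $\mathbf A=(A;f)$ and tuples $\pi_i$ over $A$. Congruence classes of $\mathbf A$ are closed, so $\Sigma$ meets at least two classes of every congruence other than $A^2$.

Suppose that $\mathbf A$ is not solvable, and apply (F1). If $x\wedge y=1$ in $U$, then $x=x\wedge(x\wedge y)=1$, and so $y=1$ as well. Call $a,a'\in A$ equivalent if $\rho(a)=1\Leftrightarrow\rho(a')=1$ for all unary polynomials $\rho:A\to U$. This equivalence is preserved by unary polynomials, so it is a congruence, and it separates $1$ from the rest of $U$. Hence there are $\rho$ and $c_0,c\in\Sigma$ with $\rho(c_0)=1\neq\rho(c)$. Take $\tau=\rho(x_1)\wedge\cdots\wedge\rho(x_s)$ and $o=1$.

Now suppose that $\mathbf A$ is solvable. If it were abelian, (F2) and idempotency would give $f=\sum r_ix_i$ in a module, with $\sum r_i=1$. The $r_i$ are equal because $f$ is cyclic, and then equal to $1$ because $p\equiv1\pmod q$. This would make $A$ affine. So the centre of $\mathbf A$ is a congruence other than $A^2$. By the definition of the centre, there are $c_0,c\in\Sigma$, a term $t$ and tuples $\bar a,\bar b$ such that
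\[
t(c_0,\bar a)=t(c_0,\bar b)\qquad\text{and}\qquad t(c,\bar a)\neq t(c,\bar b).
\]
Let $o=t(c,\bar a)$ and $e(x,\bar y)=M(t(x,\bar y),t(x,\bar a),o)$. Then $e(x,\bar a)=o$ for all $x$, and $e(c_0,\bar b)=o\neq e(c,\bar b)$. The operation $x\oplus y=M(x,o,y)$ has $o$ as a neutral element. Take $\tau=e(x_1,\bar y_1)\oplus\cdots\oplus e(x_s,\bar y_s)$, and let $\pi_i$ set $\bar y_i=\bar b$ and all other $\bar y_j=\bar a$. Then $\tau(x,\pi_i)=e(x_i,\bar b)$, as required.\qed
\end{proof}

A small table has too few rows to carry so much information, unless the information is the same for many rows. The next lemma makes this precise. Let $E\subseteq R_C$ and $Y\subseteq S_C$ be nonempty. We call $(E,Y)$ a \emph{$(\Sigma,\eta)$-rectangle} if each row of $E$ has at most $n^{-\eta}|Y|$ entries outside $\Sigma$ in the columns $Y$.

\begin{lemma}
\label{lem:step}
For every constant $\eta$ there is a constant $\eta'\leq\eta$ with the following property. Given a $(\Sigma,\eta)$-rectangle $(E,Y)$, where $\Sigma$ is nonempty and does not generate an affine set, one can find in randomized polynomial time a value $c\in\Sigma$ and a $(\Sigma\setminus\{c\},\eta')$-rectangle $(E',Y')$ inside $(E,Y)$ with $|E'|\geq n^{-\eta}|E|$ and $|Y'|\geq n^{-\eta}|Y|$.
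\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:term} with $s=\lceil3/\eta\rceil$. By adding dummy arguments we may assume that $l$ does not depend on $\Sigma$. Put
\[
L=l+s,\qquad \varepsilon=n^{-\eta/(2L+2)},\qquad \alpha=n^{-2/s}.
\]
Choose a piece $R_0$ of $R_C$ such that $E_0=E\cap R_0$ has at least $|E|/m$ rows. A row is \emph{$c$-poor} on $Y'\subseteq Y$ if at most $\varepsilon|Y'|$ of its entries in $Y'$ equal $c$. Call $Y'$ \emph{good} if $|Y'|\geq\varepsilon^L|Y|$ and, for some $c\in\Sigma$, at least $\alpha|E_0|$ rows of $E_0$ are $c$-poor on $Y'$.

Draw $L$ rows independently and uniformly from $E_0$. Each column of $Y$ shows a pattern in $D^L$, and we call the set of columns with a given pattern an \emph{atom}. Let $\mathcal B$ be the event that no union of atoms is good. We claim that $\Pr[\mathcal B]\leq1/2$.

Let $\mathcal A$ be the event that for some $j\leq L$, the first $j$ rows show some pattern of $\Sigma^j$ in fewer than $\varepsilon^j|Y|$ columns. Suppose that $\mathcal A$ and $\mathcal B$ both occur, and take the least such $j$. The columns that show the first $j-1$ letters of the pattern form a set $Y'$ of size at least $\varepsilon^{j-1}|Y|$, which is determined by the first $j-1$ rows and is not good. Yet row $j$ is $c$-poor on $Y'$, where $c$ is the last letter. For a given pattern this has probability at most $\alpha$, so $\Pr[\mathcal A\cap\mathcal B]\leq Ld^L\alpha$.

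Now suppose that $\mathcal B$ occurs and $\mathcal A$ does not. Name the rows $y_1,\ldots,y_l,x_1,\ldots,x_s$, and let $w=\tau(x,y)$. Since $R_0$ is closed, $w\in R_0$. Let $Y_i$ consist of the columns of $Y$ where $y$ shows $\pi_i$ and $w$ shows $o$. It is a union of atoms. It contains an atom with a pattern in $\Sigma^L$, so $|Y_i|\geq\varepsilon^L|Y|$. With $c$ as in Lemma~\ref{lem:term}, the row $x_i$ can have the entry $c$ in a column of $Y_i$ only if some $x_j$ is outside $\Sigma$ there. The number of such columns is at most $sn^{-\eta}|Y|\leq\varepsilon^{L+1}|Y|$, so $x_i$ is $c$-poor on $Y_i$. As $Y_i$ is not good, each $x_i$ lies in a set of fewer than $\alpha|E_0|$ rows that depends only on $i$, $y$ and $w$. For fixed $y$, a union bound over the at most $n$ rows $w\in R_0$ bounds the probability by $n\alpha^s=1/n$. This proves the claim.

Let $Y'$ be good because of $c$, and let $E'$ consist of the rows of $E$ that are $c$-poor on it. Then $|E'|\geq\alpha|E|/m\geq n^{-\eta}|E|$ and $|Y'|\geq n^{-\eta/2}|Y|$. In each row of $E'$, the fraction of entries in $Y'$ outside $\Sigma\setminus\{c\}$ is at most $\varepsilon+n^{-\eta/2}\leq n^{-\eta'}$, where $\eta'=\eta/(4L+4)$.

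The algorithm draws $L$ rows from $E$, and checks the conclusion of the lemma for every $c$ and every union of atoms. All the rows lie in $E_0$ with probability at least $m^{-L}$, so each trial succeeds with constant probability.\qed
\end{proof}

A \emph{frame} is a triple $(Y,V,N)$, where $Y$ is a set of variables, $V$ is a subgroup of $A^Y$ for some affine set $A$, $\log|V|\leq\log^2n$, and $N\subseteq Y$. A partial assignment, such as a tuple or a solution, \emph{fits} $u\in V$ if it agrees with $u$ on all variables of $N$ on which it is defined. The frame is \emph{$\gamma$-accurate} if whenever a tuple of any constraint of $I$ fits some $u\in V$, the two differ on at most $n^{-\gamma}|Y|$ of their common variables.

\begin{proposition}
\label{prp:frame}
For every constant $\delta$ there is a constant $\gamma$ with the following property. Given nonempty sets $E\subseteq R_C$ and $Y_0\subseteq S_C$, one can find in randomized polynomial time a $\gamma$-accurate frame $(Y,V,N)$ such that $Y\subseteq Y_0$, $|Y|\geq n^{-\delta}|Y_0|$, and at least $n^{-\delta}|E|$ rows of $E$ fit an element of $V$.
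\end{proposition}

\begin{proof}
The pair $(E,Y_0)$ is a $(D,\delta/(2d))$-rectangle. Apply Lemma~\ref{lem:step} until $\Sigma$ generates an affine set $A$. Singletons are affine, so this takes fewer than $d$ steps. For a suitable constant $\gamma$, we obtain an $(A,2\gamma)$-rectangle $(E',Y)$ with $|E'|\geq n^{-\delta/2}|E|$ and $|Y|\geq n^{-\delta/2}|Y_0|$.

Form $N$ by drawing $\lceil n^\gamma\log^4n\rceil$ columns of $Y$ independently. Call a row \emph{clean} if its entries in $N$ all lie in $A$. Each row of $E'$ is clean with probability at least $3/4$. After at most $\log^3n$ attempts we therefore have a set $N$ for which half of $E'$ is clean.

Go through the clean rows of $E'$, and select a row whenever its restriction to $N$ is outside the subgroup generated by the restrictions selected before. The clean rows of one piece form a closed relation, so their restrictions to $N$ form a coset with at most $n$ elements. Each row selected from this piece at least doubles the span of those selected from it earlier. Hence at most $h=m(1+\log n)$ rows are selected. \emph{Round} a row by restricting it to $Y$ and replacing the entries outside $A$ by $0$. Let $V$ be generated by the rounded selected rows. Then $|V|\leq q^h$, and every clean row of $E'$ fits an element of $V$.

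Whatever $N$ is, each element of $V$ is an integer combination of at most $h$ rounded rows. There are at most $(qn)^h$ such vectors $u$, and at most $n$ tuples $t$ in $I$. If $t$ and $u$ differ on more than $n^{-\gamma}|Y|$ variables, then $N$ misses all of these with probability at most $\exp(-\log^4n)$. By the union bound, the frame is $\gamma$-accurate whp.\qed
\end{proof}

\section{Searching an abelian group}
\label{sec:search}

In this section we fix frames $(Y_i,V_i,N_i)$ for $1\leq i\leq j$, where $0\leq j\leq k$, and put $V=V_1\times\cdots\times V_j$. A partial assignment fits an element of $V$ if it fits all its components. If $t_1,\ldots,t_p$ fit $u_1,\ldots,u_p$ respectively, then $f(t_1,\ldots,t_p)$ fits $u_1+\cdots+u_p$. Accordingly we let $f$ act on $V$ as the sum.

We want to know whether some solution fits some element of $V$. The group may have $n^k$ elements or more, so it cannot be enumerated. We shall instead propagate constraints for all its elements at once.

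\subsection{Conflicts and locally closed sets}

A \emph{conflict} consists of a constraint $C$, tuples $t_1,\ldots,t_4\in R_C$ with $\sigma(t_1,\ldots,t_4)\notin R_C$, and elements $u_1,\ldots,u_4\in V$ such that $t_l$ fits $u_l$. It \emph{lies in} a subgroup $G\leq V$ if the $u_l$ are congruent modulo $G$. A subgroup is \emph{safe} if no conflict lies in it. In polynomial time we can decide whether $G$ is safe, and find a conflict in it otherwise: for each of the at most $n^4$ choices of tuples, the conditions on the $u_l$ are linear.

If $G$ is safe and $Z$ is \emph{any} coset of $G$, then the tuples of $R_C$ that fit an element of $Z$ form a relation preserved by $\sigma$, and hence by $f$. Call $Q\subseteq D^r\times V$ \emph{locally closed} if $Q\cap(D^r\times Z)$ is preserved by $f$ for every coset $Z$ of every safe subgroup. Thus $\{(t,u): t\in R_C\text{ fits }u\}$ is locally closed. The property is kept by intersections, by adding or projecting out coordinates ranging over $D$, and by fixing such coordinates. A locally closed subset of $V$ meets every coset of a safe subgroup in a coset or not at all.

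Let $H\leq V$ be an arbitrary subgroup of index at most $m$. It is fixed in advance and is not known to the algorithm. A procedure \emph{gives up} if it stops and outputs at most $\log^4n$ conflicts, one of which lies in $H$. The next two lemmas show that, short of giving up, we can store and learn locally closed sets.

\begin{lemma}
\label{lem:compress}
Let a locally closed set $F\subseteq V$ be given as a union of a constant number $h$ of cosets $Z_1,\ldots,Z_h$. In randomized polynomial time, one can write $F$ as a union of at most $m$ cosets, or give up.
\end{lemma}

\begin{proof}
We use the following observation. If $u$ lies outside each of at most $h$ given cosets, then so does $u+K$ for some subgroup $K$ of index at most $q^h$. Indeed, for each given coset $Z$ there is a character of $V$ that is constant on $Z$ and takes another value at $u$. Its kernel has index at most $q$, and we intersect these kernels.

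For nonempty $T\subseteq\{1,\ldots,h\}$, let $K_T=\bigcap_{i\in T}\dir Z_i$. Whenever $\bigcup_{i\in T}Z_i$ consists of at most $hmq^{h^2}$ cosets of $K_T$, list all unions of these that are themselves cosets. This gives a constant number of candidates, all contained in $F$. By inclusion--exclusion, test whether at most $m$ of them cover $F$. If so, we are done.

We claim that every set $Z=F\cap(u+H)$ that is a coset lies in a candidate. Choose a minimal $T$ such that the $Z_i$ with $i\in T$ cover $Z$. For $i\in T$, some point of $Z$ lies in no other member of this cover. By the observation, $\dir Z_i\cap\dir Z$ has index at most $q^h$ in $\dir Z$. Hence $|K_T|\geq|Z|/q^{h^2}$. Also $|Z_i|\leq m|Z_i\cap(u+H)|\leq m|Z|$. So $T$ is among the sets considered, and the coset $Z+K_T\subseteq\bigcup_{i\in T}Z_i$ is a candidate.

If the test fails, there is therefore a coset $H'$ of $H$ such that $F\cap H'$ is nonempty and is not a coset. Let $Z$ be its span. Some point of $Z$ is outside $F$, so by the observation at least a fraction $q^{-h}$ of $Z$ is. Draw two uniform points $v_i,v_i'$ from each $Z_i$. For every nonempty subset of these $2h$ points, test whether the subgroup generated by its differences is safe, and if not, output a conflict in it. Repeat this $\log^3n$ times.

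Let $T=\{i: Z_i\cap H'\neq\emptyset\}$. With probability at least $m^{-2h}$, all $v_i,v_i'$ with $i\in T$ lie in $H'$. Condition on this. Adding $\sum_{i\in T}(v_i'-v_i)$ to a uniform point of the span of $\{v_i:i\in T\}$ gives a uniform point of $Z$. So with probability at least $q^{-h}$, the span of $\{v_i,v_i':i\in T\}\subseteq F$ is not contained in $F$. Since $F$ is locally closed, the differences of these points then generate an unsafe subgroup of $H$. Each trial thus outputs a conflict in $H$ with constant probability.\qed
\end{proof}

Let $\theta=|\WG|^9$. A subset $F$ of a coset $Z$ is \emph{thick} in $Z$ if $|F\cap(u+G)|\geq|G|/\theta$ for every $u\in F$ and every safe subgroup $G\leq\dir Z$.

\begin{lemma}
\label{lem:learn}
Let $Z$ be a coset in $V$, and let $F\subseteq Z$ be a locally closed set with a polynomial-time membership test. In randomized polynomial time, one can either give up or
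\begin{itemize}
\item[(a)] decide whether $F=Z$, and
\item[(b)] provided that $F$ is thick in $Z$, write it as a union of a constant number of cosets.
\end{itemize}
\end{lemma}

\begin{proof}
Put $K=\dir Z$, $J=m\theta^m$ and $\kappa=1/(4J^2)$, and let $\ell$ be a sufficiently large constant. Let $G_0$ be generated by independent uniform elements $e_1,\ldots,e_\ell$ of $K$. Call $G_0$ \emph{good} if it has a safe subgroup of index at most $m$. Draw $\log^3n$ such groups. If one is not good, output a conflict in each of its subgroups of index at most $m$. These include $G_0\cap H$, so we have given up. Otherwise we may assume that $G_0$ is good with probability at least $1/2$. This has the following consequence.
\begin{itemize}
\item[($*$)] If $\Omega\subseteq K$ contains at least a fraction $J^{-2}$ of every good $G_0$, then $|\Omega|\geq\kappa|K|$.
\end{itemize}
To see this, take uniform coefficients $c_i\in\mathbb Z_q$. Then $\sum c_ie_i$ is uniform in $G_0$, so it lies in $\Omega$ with probability at least $2\kappa$. For fixed coefficients of which one equals $1$, it is uniform in $K$. Hence $|\Omega|/|K|\geq2\kappa-(1-1/q)^\ell\geq\kappa$.

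(a) Suppose that $u\in Z\setminus F$. For a safe $G$, the set $F\cap(u+G)$ is empty or a coset that misses $u$, so it fills at most half of $u+G$. By ($*$), applied to $\{e:u+e\notin F\}$, at least a fraction $\kappa$ of $Z$ is outside $F$. So sampling decides whether $F=Z$.

(b) Let $G_0$ be good and $u\in Z$. By thickness, $F\cap(u+G_0)$ is a union of at most $m$ cosets, whose subgroups have index at most $\theta$ in a safe subgroup of index at most $m$. It is therefore invariant under a subgroup of index at most $J$ in $G_0$.

Let $K_F=\{e\in K:F+e=F\}$. If $e\in K\setminus K_F$, choose $u\in Z$ with $1_F(u)\neq1_F(u+e)$. Every good $G_0$ has a subgroup of index at most $J^2$ whose elements can be added to $u$ without changing either side. By ($*$), the functions $1_F(\cdot)$ and $1_F(\cdot+e)$ differ on at least a fraction $\kappa$ of $Z$. In particular, membership in $K_F$ can be decided by sampling.

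Suppose that $K_F$ has index at least $8J^2$ in $K$, and fix $u\in Z$. With probability at least $7/8$, the elements $e_1,\ldots,e_{J+1}$ are distinct modulo $K_F$. Given this, the points $u+e_i$ with $i>J+1$ distinguish all the functions $1_F(\cdot+e_1),\ldots,1_F(\cdot+e_{J+1})$ with probability at least $1-J^2(1-\kappa)^{\ell-J-1}\geq7/8$. Then $F\cap(u+G_0)$ has $J+1$ distinct translates under $G_0$, so $G_0$ is not good. This happens with probability more than $1/2$, a contradiction.

So $K_F$ has constant index. A search of $K/K_F$ along the generators of $K$ gives coset representatives, and Schreier's lemma gives generators of $K_F$. It remains to test one point of each coset of $K_F$ in $Z$.\qed
\end{proof}

\subsection{Propagation}

For all variables $x,y$ we maintain a relation $Q_{xy}\subseteq D^2\times V$. Initially it consists of the triples $(b,a,u)$ such that the assignment $y\mapsto a$ fits $u$, and such that $a=b$ if $x=y$. We only ever delete triples, and we keep three invariants.
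\begin{itemize}
\item[(I1)] If a solution $s$ fits $u$, then $(s(x),s(y),u)\in Q_{xy}$.
\item[(I2)] Each $Q_{xy}$ is locally closed.
\item[(I3)] Each slice $Q_{xy}(b,a)=\{u:(b,a,u)\in Q_{xy}\}$ is stored as a union of at most $m$ cosets.
\end{itemize}

The \emph{lists at $(x,b,u)$} are $L_y=\{a:(b,a,u)\in Q_{xy}\}$, with $L_C$ as in Section~\ref{sec:prelim}. Every tuple in $L_C$ fits $u$. An \emph{incidence} is a pair $(C,y)$ with $y\in S_C$. For a set $\mathcal E$ of incidences, an \emph{$\mathcal E$-labelling at $(x,b,u)$} is a family of words $w_y\in L_y^*$ and $w_C\in L_C^*$ such that $w_C|_y\equiv w_y$ for all $(C,y)\in\mathcal E$. The \emph{ports} of $y$ are $y$ itself and all its incidences $(C,y)$. The \emph{values} of a labelling at these ports are the classes of $w_y$ and $w_C|_y$ in $\WG$.

Labellings at the same triple can be concatenated, so their vectors of values form a group. It is obtained from the group for $\mathcal E=\emptyset$, which has explicit generators, by imposing the congruences one by one. Each of them cuts out a subgroup of index at most $|\WG|$. So the group can be computed in polynomial time~\cite{fhl}, as can its projection to any three ports.

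Labellings can also be multiplied. The following is immediate from (I2) and the definition of $f$ on words.
\begin{itemize}
\item[(M)] Let $u_1,\ldots,u_p$ lie in one coset of a safe subgroup. Applying $f$ to $\mathcal E$-labellings at $(x,b_1,u_1),\ldots,(x,b_p,u_p)$ gives one at $(x,f(b_1,\ldots,b_p),\sum u_l)$.
\end{itemize}

We say that $\mathcal E$ is \emph{complete for $x$} if for every $y$, every port $\pi$ of $y$ and every $(b,a,u)\in Q_{xy}$, some $\mathcal E$-labelling at $(x,b,u)$ has the one-letter word $a$ as its value at $\pi$. The next lemma is the central step of this section. It shows that adding one incidence to a complete set cannot leave isolated elements of $V$, which sampling would miss.

\begin{lemma}
\label{lem:thick}
Let $\mathcal E$ be complete for $x$, let $\mathcal E'=\mathcal E\cup\{(C,z)\}$, and let $\pi$ be a port of $y$. Given $a,b,c\in D$, let $F$ be the set of $u\in V$ such that some $\mathcal E'$-labelling at $(x,b,u)$ has the value $a$ at $\pi$ and the value $c$ at $z$. Then $F\cap Z$ is thick in $Z$ for every coset $Z\subseteq Q_{xy}(b,a)\cap Q_{xz}(b,c)$.
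\end{lemma}

\begin{proof}
For $v\in Z$, let $\Pi(v)\leq\WG^3$ be the group of values at the ports $\pi$, $z$ and $(C,z)$ of the $\mathcal E$-labellings at $(x,b,v)$. Put $\lambda=(a,c,c)$. Then $v\in F$ if and only if $\lambda\in\Pi(v)$.

Let $u\in F\cap Z$ and let $G\leq\dir Z$ be safe. By completeness, for each $v\in u+G$ there are $g_1,g_2,g_3\in\Pi(v)$ such that $g_i$ agrees with $\lambda$ in coordinate $i$. Some choice of $(g_1,g_2,g_3)$ works for all $v$ in a set $W\subseteq u+G$ with $|W|\geq|G|/\theta$. Fix $v_0\in W$ and put
\[
W'=u+W-v_0,\qquad \Pi_0=\bigcap_{v\in W'}\Pi(v).
\]
Since $u\in W'$, this is a subgroup of $\Pi(u)$. It suffices to prove that $\lambda\in\Pi_0$, because then $W'\subseteq F\cap(u+G)$.

Let $h_i=f(\lambda,g_i,\ldots,g_i)$. By idempotency, $h_i$ agrees with $\lambda$ in coordinate $i$. For $v\in W$, apply (M) to the points $u,v,v_0,\ldots,v_0$, whose sum is $u+v-v_0$. This shows that $h_i\in\Pi_0$.

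Next, if all arguments of $f$ lie in $\Pi(u)$ and one of them lies in $\Pi_0$, then the result lies in $\Pi_0$. This follows from (M), because $v+(p-1)u=v$ for all $v\in W'$.

Write $\lambda=k_ih_i$. Then $k_i\in\Pi(u)$, and its coordinate $i$ is the empty word. Put $\Phi(w_1,w_2,w_3)=f(w_1,w_2,w_3,\lambda,\ldots,\lambda)$. By (W1), $\Phi(k_1,k_2,k_3)$ is the identity of $\WG^3$. The coordinates of $\lambda$ are single letters, so (W2) gives
\begin{align*}
\Phi(\lambda,k_2,k_3)&=\Phi(k_1,k_2,k_3)\,\Phi(h_1,k_2,k_3),\\
\Phi(\lambda,\lambda,k_3)&=\Phi(\lambda,k_2,k_3)\,\Phi(\lambda,h_2,k_3),\\
\Phi(\lambda,\lambda,\lambda)&=\Phi(\lambda,\lambda,k_3)\,\Phi(\lambda,\lambda,h_3).
\end{align*}
The last factor on each line lies in $\Pi_0$. Hence so do the three left-hand sides in turn, and the third is $\lambda$.\qed
\end{proof}

\begin{proposition}
\label{prp:search}
There is a randomized polynomial-time procedure that finds a solution of $I$, or correctly reports that no solution fits an element of $V$, or gives up.
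\end{proposition}

\begin{proof}
If the trivial subgroup is not safe, we give up with a conflict in it. We also give up whenever Lemma~\ref{lem:compress} or~\ref{lem:learn} does. Otherwise we apply the following rules for as long as they delete something. One application concerns one relation $Q_{xy}$, and deletes from it all triples $(b,a,u)$ that fail the stated condition. Lists and labellings are taken at $(x,b,u)$.
\begin{itemize}
\item[(R1)] $(a,a,u)\in Q_{yy}$.
\item[(R2)] $L_z\neq\emptyset$, for a chosen variable $z$.
\item[(R3)] Some $t\in L_C$ has $t(y)=a$, for a chosen incidence $(C,y)$.
\item[(R4)] For some $c\in D$, an $\mathcal E'$-labelling has the value $a$ at $\pi$ and the value $c$ at $z$.
\end{itemize}
Rule (R4) is used only when the others delete nothing, and its data are chosen as follows. By (R3), the empty set is complete for $x$. Add the incidences one at a time. If completeness is lost on passing from $\mathcal E$ to $\mathcal E'=\mathcal E\cup\{(C,z)\}$, let $\pi$ be a port, of a variable $y$, at which it fails. Then (R4) deletes at least one triple.

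\emph{Invariants.} All rules preserve (I1). For (R4), use the one-letter words given by the solution. Each condition defines a locally closed set of triples, by (M) in the case of (R4). So (I2) is preserved too. For (I3), it suffices by Lemma~\ref{lem:compress} to express each new slice by a constant number of cosets. This is immediate for (R1) and (R2).

For (R3), fix $b$ and order $S_C$ as $y=y_1,\ldots,y_r$. For a prefix $\rho$ of length $i$ of a tuple of $R_C$, let $F_\rho$ be the set of $u$ for which some $t\in R_C$ extends $\rho$, fits $u$, and has $t(y_l)\in L_{y_l}$ for all $l>i$. This set is locally closed. If $i=r$, it is a coset or empty. Otherwise
\[
F_\rho=\bigcup_{c}\bigl(F_{\rho c}\cap Q_{xy_{i+1}}(b,c)\bigr),
\]
where $c$ ranges over the values that extend $\rho$ to a longer prefix. We compute these sets in order of decreasing length, each time reducing at most $dm^2$ cosets to at most $m$. The new slice is $Q_{xy}(b,a)\cap F_a$, or is empty if $a$ is not a prefix.

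For (R4), note that by (M) the elements $u$ that admit a labelling with given letters at given ports form a locally closed set. So completeness can be tested by applying Lemma~\ref{lem:learn}(a) to each coset of each slice. For given $a,b,c$, the set $F$ of Lemma~\ref{lem:thick} lies in $Q_{xy}(b,a)\cap Q_{xz}(b,c)$, because a word equivalent to a letter contains that letter. This intersection is a union of at most $m^2$ cosets. On each of them we compute $F$ by Lemmas~\ref{lem:thick} and~\ref{lem:learn}(b). The new slice is the union over $c$.

\emph{Running time.} By inclusion--exclusion, the size of a slice is a signed sum of fewer than $2^m$ divisors of $|V|$. There are at most $(1+\log|V|)^d$ divisors, and $\log|V|\leq k\log^2n$. So the number of possible sizes is at most a constant power of $\log n$, and each slice shrinks at most $n$ times.

\emph{Outcome.} If some $Q_{xx}$ ends up empty, then by (I1) no solution fits an element of $V$. Otherwise choose $u$ occurring in some $Q_{xx}$, and put $L(y)=\{a:(a,a,u)\in Q_{yy}\}$. These lists are nonempty by (R1) and (R2). For every $x$ and $b\in L(x)$, the lists at $(x,b,u)$ are nonempty by (R2), are contained in the $L(y)$ by (R1), are arc consistent by (R3), and have $L_x=\{b\}$.

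The set of all incidences is complete for $x$. So for each connected component of the incidence graph there is a labelling whose value at one variable of the component is a letter. Equivalent words have the same length modulo $P$, so all words of that labelling in the component have length $1$ modulo $P$. Finally, the tuples that fit $u$ form closed relations, since the trivial subgroup is safe. Theorem~\ref{thm:zhuk}, applied to these relations, yields a solution of $I$.\qed
\end{proof}

\section{Fixed-parameter tractability}
\label{sec:main}

It remains to choose the frames. Suppose that each backdoor variable lies in a frame of its own, and let $H$ consist of the elements of $V$ that vanish at these variables. A conflict can then lie in $H$ only if one of its tuples differs from the corresponding element of $V$ at a backdoor variable. Since frames are accurate, few variables have this property. So each run of Proposition~\ref{prp:search} rules out either many tuples or many positions for the backdoor.

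\begin{theorem}
\label{thm:main}
There are a computable function $g$ and a randomized algorithm with the following properties. The input is an integer $k$ and a \csp\ instance $I$ of size $n$ over a domain $D$ of size $d$, whose constraints are tables of arbitrary arity. The algorithm runs in time $g(k+d)\,n^{O(1)}$, and outputs either a solution or `NO'. If $I$ is satisfiable and has a strong backdoor of size at most $k$ to $T_f$ for some idempotent Taylor operation $f$ on $D$, then it outputs a solution with probability at least $2/3$.
\end{theorem}

\begin{proof}
We try all pairs $(f,\sigma)$ on $D$ of the kind described in Section~\ref{sec:prelim}. We cut off each run at the time bound proved below, and verify any solution found. So we may assume that the pair is right and that $B$ exists.

Let $\delta_1=1/4$. Given $\delta_j$, let $\gamma_j$ be the constant provided by Proposition~\ref{prp:frame}, and put $\delta_{j+1}=\min(\delta_j,\gamma_j)/8$.

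We describe a recursive procedure. A call at depth $j\leq k$ receives frames $(Y_i,V_i,N_i)$ for $1\leq i\leq j$, the $i$th of which is $\gamma_i$-accurate. It ends in one of three ways. It may find a solution, which stops the whole algorithm. It may report that no solution fits an element of $V_1\times\cdots\times V_j$. Or it may return sets $\Delta_i\subseteq Y_i$ with the following property.
\begin{itemize}
\item[($\dagger$)] There are no distinct $v_1,\ldots,v_j\in B$ with $v_i\in Y_i\setminus\Delta_i$ for all $i$.
\end{itemize}
For $j=0$, the empty sequence violates ($\dagger$), and every solution fits the element of the trivial group. So the call at depth $0$ solves $I$.

\emph{The procedure.} Run Proposition~\ref{prp:search}, and return its answer unless it gives up. If it does, let $\Delta_i$ consist of the variables of $Y_i$ at which some tuple $t_l$ of one of the conflicts differs from the $i$th component of the corresponding $u_l$. If $j=k$, return these sets.

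If $j<k$, treat in turn each constraint $C$ that occurs in a conflict. Start with $E=R_C$ and $Y_0=S_C$. While both sets are nonempty, apply Proposition~\ref{prp:frame} to them with $\delta_{j+1}$, obtaining a frame $(Y_{j+1},V_{j+1},N_{j+1})$, and make a call at depth $j+1$ with this frame added.
\begin{itemize}
\item If the call reports that no solution fits, delete from $E$ the tuples that fit an element of $V_{j+1}$.
\item If it returns $\Delta_1',\ldots,\Delta_{j+1}'$, delete $Y_{j+1}\setminus\Delta_{j+1}'$ from $Y_0$, and add $\Delta_i'$ to $\Delta_i$ for $i\leq j$.
\end{itemize}
If $E$ becomes empty for some $C$, report that no solution fits. If $Y_0$ becomes empty for every $C$, return $\Delta_1,\ldots,\Delta_j$.

\emph{Correctness.} We use downward induction on $j$. A solution that fits an element of $V_1\times\cdots\times V_j$ cannot use a tuple deleted from $E$. So the report made when $E$ is empty is correct.

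Suppose that the call returns sets $\Delta_i$ and that $v_1,\ldots,v_j$ violate ($\dagger$). Let $H$ consist of the elements of $V_1\times\cdots\times V_j$ whose $i$th component is $0$ at $v_i$ for every $i$. Its index is at most $d^j\leq m$. At most $k!$ subgroups arise in this way, and they are determined before Proposition~\ref{prp:search} is run. So one of its conflicts lies in $H$. Let $C$ and $t_1,\ldots,t_4$ belong to this conflict.

If $v_i\in S_C$, then $t_l(v_i)$ is the value at $v_i$ of the $i$th component of $u_l$, because $v_i\notin\Delta_i$. This value does not depend on $l$. However, the four tuples do not lie in one piece, since pieces are closed. Hence $S_C$ contains a variable $v_{j+1}\in B\setminus\{v_1,\ldots,v_j\}$. For $j=k$ this is impossible. For $j<k$, the variable $v_{j+1}$ was deleted from $Y_0$ after some recursive call, so it lies in the set $Y_{j+1}\setminus\Delta_{j+1}'$ of that call. Also $v_i\notin\Delta_i'$ for $i\leq j$. This contradicts ($\dagger$) at depth $j+1$.

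\emph{Running time.} We show by downward induction that a call at depth $j<k$ makes at most $n^{2\delta_{j+1}}$ direct recursive calls, and that a call at depth $j\geq1$ always has $|\Delta_j|\leq|Y_j|/2$.

By the second statement at depth $j+1$, each iteration deletes at least a fraction $n^{-\delta_{j+1}}/2$ of $E$ or of $Y_0$. So there are $O(n^{\delta_{j+1}}\log n)$ iterations for each of at most $\log^4n$ constraints, which proves the first statement. A call at depth $j\geq1$ and its descendants therefore number at most
\[
(k+1)\,n^{2(\delta_{j+1}+\cdots+\delta_k)}\leq(k+1)\,n^{\gamma_j/3}.
\]
Each of them produces at most $\log^4n$ conflicts. By accuracy, each conflict contributes at most $4n^{-\gamma_j}|Y_j|$ variables to $\Delta_j$. This proves the second statement.

In total there are at most $(k+1)n^{2(\delta_1+\cdots+\delta_k)}\leq n$ calls, and each does a polynomial amount of work.\qed
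\end{proof}

\begin{corollary}
\label{cor:dich}
Assume that NP $\neq$ RP, and let $\mathcal F$ be a set of idempotent operations on a finite set $D$. For instances over $D$ with table constraints, the following are equivalent.
\begin{itemize}
\item[(i)] $\csp(\Gamma)$ is in P for every finite $\Gamma\in T_{\mathcal F}$.
\item[(ii)] $\mathcal F$ generates a Taylor term.
\item[(iii)] Instances of arbitrary arity that have a strong backdoor of size at most $k$ to $T_{\mathcal F}$ can be solved in randomized FPT time with parameter $k$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\mathcal F$ generates a Taylor term $f$, then $T_{\mathcal F}\subseteq T_f$. So (i) follows from~\cite{bulatov,zhuk} and (iii) from Theorem~\ref{thm:main}. Otherwise $\csp(\Gamma)$ is NP-complete for some finite $\Gamma\in T_{\mathcal F}$~\cite{bjk}. Its instances have the empty backdoor, so both (i) and (iii) fail.\qed
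\end{proof}

\begin{remark}
The domain size cannot be dropped from the parameter of Theorem~\ref{thm:main} unless W[1] has randomized FPT algorithms. The usual encoding of \textsc{$k$-Clique} has only $k$ variables, and these form a backdoor to every class $T_f$.
\end{remark}

\section{Related work}

The closest work is that of Carbonnel, Cooper and Hebrard~\cite{cch} and of Gaspers et al.~\cite{gmosz}. Writing $r$ for the maximum arity, the former detect backdoors in FPT time in $k+r$ for polynomial-time recognizable classes of finite Helly number, and the latter use the parameter $k+d+r$. Both prove hardness of detection when the arity is unbounded. Ganian, Ramanujan and Szeider~\cite{archipelagos,twbackdoor} treat more general kinds of backdoors, but to finite languages, where the size or width of the backdoor bounds the arity. The idea of solving an instance without producing an optimal backdoor appears in the work of Gaspers and Szeider on SAT, under the name of \emph{permissive} detection~\cite{survey,acyclic}.

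Theorem~\ref{thm:zhuk}, due to Zhuk~\cite{zhukuniv} and Bodirsky~\cite{bodirsky}, is essential to our proof. Zhuk credits its use of subword counts to joint work with Barto and Kompatscher. Several of our steps also have precedents. Learning linear equations from an oracle for restricted instances is part of Zhuk's first algorithm~\cite{zhuk}. Storing compact representations above local assignments recalls Bulatov and Dalmau~\cite{bd} and Mar\'oti~\cite{maroti}. Lemma~\ref{lem:step} is in the spirit of dependent random choice~\cite{fs}, and the set $N$ of a frame is an $\varepsilon$-net~\cite{hw}. The first half of Lemma~\ref{lem:compress} is a form of Neumann's covering lemma~\cite{neumann}, and Lemma~\ref{lem:learn} resembles tests for low Fourier dimension~\cite{gopalan}.

\section{Conclusion}

For table constraints and tractable simple idempotent classes, the hardness of finding a small strong backdoor is no obstacle to using it: \csp\ has a randomized FPT algorithm in the backdoor size and the domain size, with no bound on the arity.

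Three questions remain. Our proof needs the same operation for all assignments of the backdoor, so it does not cover the composite classes of~\cite{cch} when different assignments require different polymorphisms. We do not know whether the algorithm can be made deterministic. Finally, the function $g$ given by the proof is far too large for practical use, and we do not know whether it can be made single-exponential in $k$.

\end{document}
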